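\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bad}{\cS_{\mathrm{bad}}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Reinforcement Learning with General Value Function Approximation:\\
Efficient Exploration from the Eluder Dimension Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

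\begin{document}
\maketitle

\begin{abstract}
Wang, Salakhutdinov and Yang gave an oracle-efficient algorithm for episodic reinforcement learning (RL) with a function class $\cF$ that contains all Bellman backups. Its regret is $\wt O(dH\sqrt{T\log\cN(\cF)\log\cN(\cS\times\cA)})$, where $d$ is the eluder dimension, $H$ is the horizon, $T$ is the number of steps and $\cN$ denotes a covering number. Later efficient algorithms for this setting have a better leading term, but still pay for a cover of their bonus functions in an additive term. We remove both covering numbers. For an arbitrary, possibly nonconvex class, our oracle-efficient algorithm has regret $\wt O(dH\sqrt{T\log|\cA|})$ for every $T$. More precisely, its regret is
\[
\wt O\Big(\sqrt{d\log\cN(\cF)\,HT}+d^2H^2\log|\cA|\Big),
\]
where $\log\cN(\cF)$ is always $\wt O(d)$ and the first term is minimax optimal. The proof uses a randomized bonus specified by only $\wt O(d)$ observed state-action pairs, and shows that each pair has logarithmic cost in a union bound, however large the state space is.
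\end{abstract}

\section{Introduction}

Optimistic value iteration explores an unknown Markov decision process (MDP) by fitting a Bellman backup from a class $\cF$ and adding a bonus for its uncertainty. The bonus then becomes part of the next regression target. Since this target depends on the data, the standard analysis takes a union bound over all possible bonuses, and the class of bonuses can be much richer than $\cF$.

Wang, Salakhutdinov and Yang~\cite{wsy} controlled this class by subsampling. Write $d$ for the eluder dimension of $\cF$, $L$ for its log-covering number, and $L'$ for the log-covering number of the state-action space. Their bonus is specified by $\wt O(dL)$ state-action pairs, each costing $L'$ in the union bound. Their main theorem bounds the regret by $\sqrt{\iota H^2T}$ with $\iota=\wt O(d^2LL')$, and they ask whether a smaller subsample would do. The sharpest efficient algorithms since then~\cite{voql,mql} have leading term $\wt O(\sqrt{dLH^2T})$, but the complexity of the bonus returns in a large additive term. This leads to the following question.
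\begin{center}
\emph{Must efficient optimism pay for covering numbers on top of the eluder dimension?}
\end{center}
We show that it need not. Under the closedness assumption of~\cite{wsy}, and without their covering assumption, we obtain regret
\[
\wt O\big(\sqrt{dLHT}+d^2H^2\log|\cA|\big).
\]
For every $T$, this replaces $\iota=\wt O(d^2LL')$ by $\wt O(d^2\log|\cA|)$. We save a factor $L$ in the number of pairs that specify a bonus, and we reduce the cost of each pair from $L'$ to a logarithm. For large $T$ the bound also improves on~\cite{voql,mql} by a factor $\sqrt H$ in the time-homogeneous model of~\cite{wsy}.

\subsection{Related Work}
All bounds below are scaled to rewards in $[0,1]$ per step, and $K=T/H$ is the number of episodes.

\paragraph{Tabular RL.}
Total variance arguments give the optimal dependence on the horizon~\cite{azar}. We use them together with the reference-advantage decomposition~\cite{zzj}. Chen, Lu and Zhang~\cite{clz} split value iterates into dyadic increments and bound the variance of these increments through Bellman inequalities, for tabular MDPs with a generative model. We adapt that idea to the steps of an episode.

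\paragraph{Bandits.}
Russo and Van Roy~\cite{rvr} introduced the eluder dimension. Their analysis distributes the data among disjoint independent sequences, as does the sensitivity estimate in~\cite{wsy}. Our algorithm stores such sequences and samples a few of them to form a bonus. Our lower bound embeds the multi-task bandit of~\cite[Chapter 24]{ls} in an MDP.

\paragraph{RL with Linear Function Approximation.}
For linear MDPs, LSVI-UCB has regret $\wt O(\sqrt{d^3H^3T})$~\cite{jin}. The optimal leading term for time-inhomogeneous MDPs is $\wt O(dH\sqrt T)$~\cite{he,voql}, and it was recently attained efficiently with additive term $\wt O(d^5H^4)$~\cite{va}. For time-homogeneous MDPs, the inefficient algorithm of~\cite{hf} has regret $\wt O(H(d^{5.5}\sqrt K+d^{6.5}))$. Our regression weights follow~\cite{zg,hf}. In particular, recomputing the weights for each target comes from~\cite{hf}.

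\paragraph{RL with General Function Approximation.}
Kong et al.~\cite{kong} reduce the computation of~\cite{wsy} and keep both covering numbers. VO$Q$L~\cite{voql} and MQL-UCB~\cite{mql} are the closest results. They allow time-inhomogeneous MDPs, and both need a bound on the complexity of the bonus class. In the linear case, the additive term of VO$Q$L is $\wt O(d^6H^6)$. GOLF~\cite{golf} has regret $\wt O(\sqrt{dLH^3T})$ under a weaker completeness assumption, but solves a joint optimization problem over all steps. Huang et al.~\cite{huang} obtain horizon-free bounds given a class of transition models.

Optimism through a few random draws appears in~\cite{phe}, which uses perturbed regression and an anti-concentration condition. Our union bound combines ideas from sample compression~\cite{lw}, coverability~\cite{xie} and smoothed online learning~\cite{hrs}.

\section{Preliminaries}

\paragraph{Episodic Markov Decision Process.}
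The state space $\cS$ is countable and the action space $\cA$ is finite, with $|\cA|\ge2$. The transition kernel $P$, the deterministic reward $r:\cS\times\cA\to[0,1]$ and the initial distribution $\mu$ are unknown. We index steps by the number $n$ of steps that \emph{remain}. An episode starts at $s_H\sim\mu$. For $n=H,\dots,1$, the agent takes $a_n=\pi_n(s_n)$ and observes $r(z_n)$ and $s_{n-1}\sim P(\cdot\mid z_n)$, where $z_n=(s_n,a_n)$.

Let $V_n^\pi$ and $V_n^*$ be the value of $\pi$ and the optimal value with $n$ steps remaining. If $\pi^k$ is played in episode $k$, then
\[
\reg(K)=\sum_{k=1}^K\big(V_H^*(s_H^k)-V_H^{\pi^k}(s_H^k)\big),\qquad T=KH.
\]

\paragraph{Additional Notations.}
Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For bounded $Y:\cS\to\mathbb R$, put
\[
PY(z)=\sum_sP(s\mid z)Y(s),\qquad \VV Y=P(Y^2)-(PY)^2,\qquad \cT Y(s)=\max_a(r+PY)(s,a).
\]
A sequence $V_0,\dots,V_H$ is a \emph{supersolution} if $V_0=0$ and $V_n\ge\cT V_{n-1}$ for all $n\in[H]$. By induction, it then satisfies $V_n\ge V_n^*$. It is \emph{regular} if also $0\le V_n-V_{n-1}\le1$.

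Fix $\delta\in(0,1)$ and $T\ge3$, and set $\kappa=\log_2(T/\delta)$ and $\varepsilon_0=\delta/T^3$. The symbol $\lesssim$ hides absolute constants and fixed powers of $\kappa$.

\paragraph{Our Assumptions.}
We use only the first assumption of~\cite{wsy}.

\begin{assum}\label{as}
The agent is given a class $\cF$ of functions $\cS\times\cA\to[0,H+1]$ such that $r+PV\in\cF$ for every $V:\cS\to[0,H]$.
\end{assum}

\begin{defn}[Eluder dimension~\cite{rvr}]
A pair $z$ is \emph{$\varepsilon$-independent} of $z_1,\dots,z_t$ if some $g\in\cF-\cF$ has $\sum_ig(z_i)^2\le\varepsilon^2$ and $|g(z)|>\varepsilon$. A sequence is $\varepsilon$-independent if each element is $\varepsilon$-independent of those before it. The number $\dim_E(\cF,\varepsilon)$ is the greatest length of an $\varepsilon'$-independent sequence, over all $\varepsilon'\ge\varepsilon$.
\end{defn}

Independence of a list implies independence of each sublist. With $\cN(\cF,\varepsilon)$ the smallest size of an $\varepsilon$-cover of $\cF$ by its own elements in the supremum norm, define
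\[
d=\max\{1,\dim_E(\cF,\varepsilon_0)\},\qquad L=\ln\big(\cN(\cF,T^{-2})\,T/\delta\big).
\]
We assume $d\le T$, since our bounds are trivial otherwise.

Let $\cG=\cF/H$, whose functions take values in $[0,2]$. For every \emph{target} $Y:\cS\to[0,1]$, Assumption~\ref{as} gives
\[
f_Y:=r/H+PY\in\cG.
\]
Unless stated otherwise, independence now refers to $\cG$. For $\varepsilon\ge\varepsilon_0$, an $\varepsilon$-independent sequence still has length at most $d$.

\section{Algorithm}

\paragraph{Overview.}
Algorithm~\ref{alg:main} runs in epochs of doubling length. Each epoch starts with no data and with a fixed \emph{reference} $U_0,\dots,U_H$ computed in the previous epoch. The value estimates satisfy $0\le V_n^k\le U_n\le n$. To back up $V_{n-1}^k$, we split both $U_{n-1}$ and the advantage $A=U_{n-1}-V_{n-1}^k$ into pieces.

For $j\in[H-1]$, let $b_j$ be the largest power of two dividing $j$, and put
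\[
D_j=U_j-U_{j-b_j}\in[0,b_j],\qquad I_j=\{n\in[H]:j<n\le j+b_j\}.
\]
The indices $j$ with $n\in I_j$ are the nonzero truncations of the binary expansion of $n-1$. Over these indices, $\sum_jD_j=U_{n-1}$ and $\sum_jb_j=n-1$. We cut the advantage at a threshold $u\in H\mathsf E$, where
\[
\mathsf E=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}.
\]

Each piece is estimated by its own \emph{channel}. A channel has a set of steps $I$ and a confidence parameter $\ell$. Its \emph{rows} are the transitions observed in the current epoch at steps in $I$, in order of time. For step $n$ and threshold $u$, we use the following set $\cC(n,u)$ of channels.
\begin{center}
\begin{tabular}{lllll}
\toprule
Channel $c$ & Steps $I$ & $\ell$ & Target $Y_c$ & Coefficient $\alpha_c$\\
\midrule
reward & $[H]$ & $\ell_0$ & $0$ & $2H+u-n+1$\\
$j$, for each $j$ with $n\in I_j$ & $I_j$ & $\ell_0$ & $D_j/b_j$ & $b_j$\\
$(\mathrm{low},u)$ & $[H]$ & $\ell_1$ & $\min\{A/u,1\}$ & $-u$\\
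$(\mathrm{high},n,u)$ & $\{n\}$ & $\ell_1$ & $(A-u)_+/H$ & $-H$\\
\bottomrule
\end{tabular}
\end{center}
The coefficients sum to $H$, so for every $u$,
\begin{equation}\label{eq:split}
r+PV_{n-1}^k=\sum_{c\in\cC(n,u)}\alpha_cf_{Y_c}.
\end{equation}
The parameters are
\[
\ell_0=C_0L,\qquad J=\lceil C_0\kappa\rceil,\qquad \ell_1=C_1\kappa^5d\log_2|\cA|,
\]
where $C_0\ge800$ and then $C_1\ge800$ are sufficiently large absolute constants. The number $J$ is used in Section~\ref{sec:bonus}.

\begin{algorithm}[t]
\caption{Value iteration with sampled bins}\label{alg:main}
\begin{algorithmic}[1]
\State $U_n\gets n$ for $0\le n\le H$
\For{epoch $i=0,1,\dots$, of $2^i$ episodes (stop after $K$ episodes in total)}
\State Empty the rows and bins of all channels
\For{each episode $k$ of the epoch}
\State $V_0^k\gets0$
\For{$n=1,\dots,H$}
\State $(\wt f_c,\beta_c)\gets\texttt{Estimate}(c,Y_c)$, once for each $c\in\bigcup_u\cC(n,u)$
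\State $Q_n^k\gets1/T+\min_{u\in H\mathsf E}\sum_{c\in\cC(n,u)}\big(\alpha_c\wt f_c+|\alpha_c|\beta_c\big)$
\State $V_n^k\gets\min\{U_n,(\max_aQ_n^k(\cdot,a))_+\}$ and $\pi_n^k\gets\arg\max_aQ_n^k(\cdot,a)$
\EndFor
\State Play $\pi^k$, store the new rows, and update the bins as in Section~\ref{sec:bonus}
\EndFor
\State $U_n\gets\min\{V_m^k+(n-m)_+:k\text{ in this epoch},\ 0\le m\le H\}$ for $0\le n\le H$\label{line:ref}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Stable UCB via Sampled Bins}\label{sec:bonus}

\paragraph{Weighted Regression.}
Let the rows of a channel be $(z_t,r_t,s_t')$ for $t\le\tau$. Given a target $Y$, define recursively for $t=0,\dots,\tau$ and $X\in\{Y,Y^2\}$,
\begin{gather}
\|g\|_t^2=\sum_{i\le t}\frac{g(z_i)^2}{\ell w_i},\qquad
\omega_t(z)=\sup_{g\in\cG-\cG}\frac{|g(z)|}{\sqrt{1+\|g\|_t^2}},\label{eq:norm}\\
\wh f_t[X]=\arg\min_{f\in\cG}\sum_{i\le t}\frac{(f(z_i)-r_i/H-X(s_i'))^2}{w_i}.\notag
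\end{gather}
Let $p_t[X]$ be $\wh f_{t-1}[X](z_t)-r_t/H$, clipped to $[0,1]$. The weights are
\begin{equation}\label{eq:weight}
w_t=\big(p_t[Y^2]-p_t[Y]^2\big)_++10\,\omega_{t-1}(z_t)+1/T.
\end{equation}
They are recomputed for every target. For a fixed $Y$, the weight $w_t$ is determined before $s_t'$ is drawn.

\paragraph{The Stable Bonus Function.}
Let $\mathsf V$ be the set of powers of two in $[1/T,32]$. For each $(v,\varepsilon)\in\mathsf V\times\mathsf E$, the channel keeps a \emph{family} of
\[
B_{v,\varepsilon}=\lceil16\ell v/\varepsilon^2\rceil+2J|I|
\]
lists of rows, called \emph{bins}. A call to Algorithm~\ref{alg:est} draws $J$ bins from each family. The family $(v,\varepsilon)$ \emph{flags} a pair $z$ if $z$ is $\varepsilon$-independent of at least one drawn bin, with the contents that the bin had when it was drawn.

After an episode, the bins are updated as follows. Each new row corresponds to the call made for its step. In every family that flagged the row's pair in that call, we append the row to one of the drawn bins that caused the flag.

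A bin is drawn at most once per episode, and between a draw and the update it can only lose rows. Hence each bin is always an $\varepsilon$-independent sequence and has at most $d$ rows. The bins of one family are disjoint.

\begin{algorithm}[t]
\caption{$\texttt{Estimate}(c,Y)$}\label{alg:est}
\begin{algorithmic}[1]
\State Compute $w_1,\dots,w_\tau$ and $\wh f=\wh f_\tau[Y]$
\State Scan $z_1,\dots,z_\tau$ and keep each pair that is $(1/T)$-independent of those already kept
\State Round the values of $\wh f$ on the kept pairs to the nearest multiples of $1/(T\sqrt d)$
\State Let $\wt f\in\cG$ be the unweighted least squares fit to these rounded values
\For{each family $(v,\varepsilon)$}
\State Delete from its bins every row $t$ with $w_t>v$
\State Draw $J$ bins in turn, each uniformly among those not yet drawn in this episode
\EndFor
\State $\beta(z)\gets\min\{\varepsilon:\text{some family }(v,\varepsilon)\text{ does not flag }z\}$, where $\min\emptyset=2$
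\State \Return $(\wt f,\beta)$
\end{algorithmic}
\end{algorithm}

\subsection{Computational Efficiency}
The algorithm accesses $\cF$ through three oracles: weighted least squares, the sensitivity $\omega_t(z)$, and the independence test. The first two are of the kind used in~\cite{voql,mql}, and the third is used in~\cite{wsy}. We assume that least squares minimizers exist and that ties are broken by a fixed rule. No cover is ever constructed.

A call to Algorithm~\ref{alg:est} makes $O(T)$ oracle calls, and evaluating its bonus takes $O(\kappa^3)$ independence tests. Evaluating $U_n(s)$ needs only the earlier value estimates at the same state $s$. The total number of oracle calls and arithmetic operations is therefore polynomial in $T$, $|\cA|$ and $\kappa$.

\section{Theoretical Guarantee}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
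\[
\reg(K)\lesssim\sqrt{dLHT}+d^2H^2\log|\cA|.
\]
Moreover, $L\lesssim d$. In particular, whatever the value of $T$,
\[
\reg(K)\lesssim dH\sqrt{T\log|\cA|}.
\]
\end{thm}

\begin{remark}
The factor $\log|\cA|$ can be replaced by the state-action log-covering number of~\cite{wsy} when that is smaller. Suppose that $N'$ pairs approximate every pair within $1/T$, uniformly over $\cF$. At each state, keep one action for each cell of this cover that the state meets. The optimal $Q$-functions lie in $\cF$, so this loses at most $2/T$ per step. The restricted MDP has at most $N'$ actions per state and satisfies Assumption~\ref{as}. Thus, up to powers of $\kappa$, Theorem~\ref{thm:main} improves the quantity $\iota$ of~\cite{wsy} by at least a factor $L$ in all cases.
\end{remark}

\begin{remark}
For $d$-dimensional linear classes, the main theorem of~\cite{wsy} gives $\wt O(d^2H\sqrt T)$, which its authors refine to $\wt O(d^{3/2}H\sqrt T)$ by a matrix argument. Theorem~\ref{thm:main} gives $\wt O(d\sqrt{HT}+d^2H^2\log|\cA|)$ without using linearity.
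\end{remark}

The proof has three parts.

\paragraph{The Confidence Region.}
Each output of Algorithm~\ref{alg:est} is specified by $\wt O(d)$ observed pairs and rounded values. Closedness implies that all transition distributions are nearly dominated by one measure of polynomial mass. We take a union bound over the states in these pairs, weighted by that measure.

\paragraph{The Stable Bonus Function.}
A regression error that is small on the data is small on most bins. If it is large at $z$, then $z$ is independent of those bins, and a few random draws detect this. Each flagged visit fills a place in a bin, which limits the number of large bonuses.

\paragraph{Regret Decomposition.}
The reference is fixed during an epoch, so its channels need only $\ell_0=O(L)$. They produce the leading term. The larger parameter $\ell_1$ multiplies only the size of the advantage, which is controlled by the regret itself.

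\subsection{Analysis of the Stable Bonus Function}

\begin{lem}\label{lem:dom}
We have $L=O(d\kappa)$. Moreover, there is a measure $\nu\ge\mu$ on $\cS$ such that
\[
\nu(\cS)\le1+d/\varepsilon_0,\qquad \sum_s\big(P(s\mid z)-\nu(s)\big)_+\le\varepsilon_0\quad\text{for all }z.
\]
\end{lem}
\begin{proof}
In this proof, independence refers to $\cF$. Take a $T^{-2}$-independent sequence that cannot be extended. It has at most $d$ elements. Two functions of $\cF$ that agree within $T^{-2}/\sqrt d$ on these elements agree within $T^{-2}$ everywhere. Hence $\cN(\cF,T^{-2})\le(1+(H+1)T^2\sqrt d)^d$, which proves the first claim.

For the second, choose pairs $z_1,z_2,\dots$ greedily. Put $\nu_j=\varepsilon_0^{-1}\sum_{i\le j}P(\cdot\mid z_i)$. If some $z$ has $\sum_s(P(s\mid z)-\nu_j(s))_+>\varepsilon_0$, set $z_{j+1}=z$ and $S=\{s:P(s\mid z)>\nu_j(s)\}$. Then
\[
P(S\mid z_{j+1})>\varepsilon_0,\qquad \sum_{i\le j}P(S\mid z_i)=\varepsilon_0\nu_j(S)\le\varepsilon_0.
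\]
The function $P\mathbf 1_S=(r+P\mathbf 1_S)-r$ lies in $\cF-\cF$, so $z_{j+1}$ is $\varepsilon_0$-independent of its predecessors. The process stops at some $j\le d$, and we take $\nu=\mu+\nu_j$.
\end{proof}

We say that a call with target $Y$ is \emph{accurate} if
\begin{equation}\label{eq:acc}
\|\wt f-f_Y\|_\tau\le2\qquad\text{and}\qquad w_t\le\VV Y(z_t)+15\,\omega_{t-1}(z_t)+1/T\quad\text{for all }t\le\tau.
\end{equation}
Whether a call is accurate is determined before its bins are drawn.

\begin{prop}[Confidence Region]\label{prop:acc}
With probability at least $1-\delta/3$, all calls are accurate.
\end{prop}
\begin{proof}
For the analysis, whenever a state $s$ is drawn from a distribution $p$, mark the draw as \emph{typical} with probability $\min\{1,\nu(s)/p(s)\}$. Then
\begin{equation}\label{eq:typ}
\Pr[\text{the draw equals }s\text{ and is typical}\mid\text{past}]\le\nu(s).
\end{equation}
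Initial states are always typical. By Lemma~\ref{lem:dom}, all draws are typical except with probability $T\varepsilon_0\le\delta/9$. Fix an epoch and condition on the history before it, so that $U$ is fixed.

\emph{Step 1: describing the targets.}
The function $V_{n-1}^k$ is determined by $U$ and the outputs of $O(\kappa)$ calls. Each output is determined by at most $d$ kept pairs, their rounded values, and $O(\kappa^3)$ bins of at most $d$ pairs each. Altogether this involves at most $m=O(\kappa^4d)$ pairs, all observed in this epoch.

A \emph{code} records the channel, the step, the rounded values, and, for each of the $m$ places, either that it is empty or the time and action of its pair. It does not record the states. The number of codes is $\exp(O(m(\kappa+\log|\cA|)))$. A code and an assignment $\mathbf s$ of states to the times it names determine a target $Y:\cS\to[0,1]$ by the formulas of the algorithm. Every advantage target arises in this way, with $\mathbf s$ the states actually drawn. The remaining targets are fixed, and for them we use at most $H$ codes that name no times.

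\emph{Step 2: a weighted union bound.}
Fix a code and an assignment $\mathbf s$. This fixes a channel and a target $Y$, and we compute the weights~\eqref{eq:weight} for $Y$. Also fix $X\in\{Y,Y^2\}$, an element $f$ of a $T^{-2}$-cover of $\cG$, a power of two $\rho\in[1,T]$, and a row index $t$. Put $g=f-f_X$, $\eta_i=X(s_i')-PX(z_i)$, and
\[
\xi_i=\frac{g(z_i)\eta_i}{\rho w_i}\,\mathbf 1\big\{\VV Y(z_i)\le w_i,\ |g(z_i)|\le\rho\,\omega_{i-1}(z_i)\big\}.
\]
These are martingale differences with $|\xi_i|\le1/10$. Squaring is $2$-Lipschitz on $[0,1]$, so $\VV X\le4\VV Y$. The conditional variance $\sigma_i^2$ of $\xi_i$ is therefore at most $4g(z_i)^2/(\rho^2w_i)$.

Let $M=\prod_{i\le t}\exp(\xi_i/40-\sigma_i^2/1600)$. Each factor is at most $2$ and has conditional mean at most $1$, by $e^x\le1+x+x^2$ for $|x|\le1$. Let $\Omega_{\mathbf s}$ be the event that the draws at the named times are typical and agree with $\mathbf s$. In $\EE[M\mathbf 1_{\Omega_{\mathbf s}}]$, integrate out the draws from last to first. An unnamed draw contributes at most $1$. By~\eqref{eq:typ}, a named draw with assigned state $s$ contributes at most $2\nu(s)$. Markov's inequality now gives
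\[
\sum_{\mathbf s}\Pr\big[M\ge e^{\ell/800},\ \Omega_{\mathbf s}\big]\le e^{-\ell/800}\big(2\nu(\cS)\big)^{m'},
\]
where $M$ depends on $\mathbf s$ and $m'\le m$ is the number of named times.

We have $\ln(2\nu(\cS))=O(\kappa)$ and $L=O(d\kappa)$. By the choice of $\ell_0$ and $\ell_1$, the sum of these bounds over epochs, codes, $X$, $f$, $\rho$ and $t$ is at most $\delta/9$. So with probability at least $1-\delta/3$, every target actually used has $M<e^{\ell/800}$ for all $X,f,\rho,t$. Rearranging,
\begin{equation}\label{eq:conc}
\frac\rho\ell\sum_{i\le t}\xi_i\le\frac{\|g\|_t^2}{10\rho}+\frac\rho{20}.
\end{equation}

\emph{Step 3: the regression.}
Fix such a target. We show by induction on $t$ that $\|\wh f_t[X]-f_X\|_t\le1$ for both choices of $X$. This is trivial for $t=0$. Suppose it holds for all indices below $t$. For $i\le t$ we then have $|p_i[X]-PX(z_i)|\le\sqrt2\,\omega_{i-1}(z_i)$. The variance estimate in~\eqref{eq:weight} thus has error at most $5\omega_{i-1}(z_i)$. This gives $w_i\ge\VV Y(z_i)$, as well as the bound on $w_i$ in~\eqref{eq:acc}.

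Let $\wh g=\wh f_t[X]-f_X$ and $x=\|\wh g\|_t$. Choose $f$ in the cover with $\|g-\wh g\|_\infty\le T^{-2}$. Since $\sum_i1/(\ell w_i)\le T^2/800$, the number $q=(1+\|g\|_t^2)^{1/2}$ satisfies $q\le1.02+x$ and $2q\le T$. Take $\rho\in[q,2q)$. All the indicators in $\xi_1,\dots,\xi_t$ then equal one, and the right side of~\eqref{eq:conc} is at most $q/5$. Optimality of the least squares fit gives
\[
x^2\le2\sum_{i\le t}\frac{\wh g(z_i)\eta_i}{\ell w_i}\le2\Big(\frac q5+\frac1{800}\Big)\le0.42+0.4x.
\]
Hence $x\le1$, completing the induction.

\emph{Step 4: the rounding.}
On the kept pairs, both $\wh f$ and $\wt f$ are within Euclidean distance $1/(2T)$ of the rounded values. Every other row was not $(1/T)$-independent of a sublist of the kept pairs. So $|\wt f-\wh f|\le1/T$ on all rows, and $\|\wt f-\wh f\|_\tau\le1$. This proves~\eqref{eq:acc}.
\end{proof}

\begin{lem}[Validity of the Bonus]\label{lem:valid}
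Consider an accurate call and a pair $z$ determined before its bins are drawn. Over the draws,
\[
\Pr\big[|\wt f(z)-f_Y(z)|>\beta(z)\big]\le|\mathsf V||\mathsf E|\,2^{-J}.
\]
\end{lem}
\begin{proof}
Let $g=\wt f-f_Y$. Since $|g|\le2$, the event requires that some family $(v,\varepsilon)$ with $\varepsilon<|g(z)|$ does not flag $z$. Fix such a family. After the deletions, all its rows have $w_t\le v$, so the sum of $g(z_t)^2$ over them is at most $4\ell v$. Thus the sum within a bin exceeds $\varepsilon^2$ for at most $B_{v,\varepsilon}/4$ bins. The pair $z$ is $\varepsilon$-independent of every other bin. At least $B_{v,\varepsilon}/2$ bins are available at each draw, so each draw causes a flag with conditional probability at least $1/2$.
\end{proof}

The next lemma is a standard weighted potential bound; see~\cite{wsy,ye,mql}. We include a proof.

\begin{lem}\label{lem:pot}
Consider at most $T$ pairs $z_t$ with arbitrary weights $w_t\in[1/T,32]$, and define $\omega_t$ by~\eqref{eq:norm}. If $x_t:=\omega_{t-1}(z_t)^2/(\ell w_t)\le1$ for all $t$, then $\sum_tx_t\lesssim d$.
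\end{lem}
\begin{proof}
Choose $g_t\in\cG-\cG$ that attains at least half of the supremum defining $\omega_{t-1}(z_t)^2$. Since $x_t\le1$,
\[
x_t\le\frac{4g_t(z_t)^2/(\ell w_t)}{1+\|g_t\|_t^2}.
\]
The indices with $|g_t(z_t)|\le1/T$ contribute at most $4$. Split the rest into $O(\kappa^2)$ groups, so that within a group the weights differ by a factor at most $2$, and $|g_t(z_t)|\in(\varepsilon,2\varepsilon]$ for some $\varepsilon\ge1/T$.

Fix a group. Let $j_t$ be the least positive integer such that the sum of $g_t(z_i)^2$ over earlier indices $i$ of the group is at most $j_t\varepsilon^2$. Then $x_t\le32/j_t$. The pairs with $j_t\le j$ can be placed in order into $j$ lists that are $\varepsilon$-independent, because at each placement some list has $\sum g_t(z_i)^2\le\varepsilon^2$. So there are at most $jd$ of them. The $i$th smallest $j_t$ is therefore at least $i/d$, and the group contributes at most $32d(1+\ln T)$.
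\end{proof}

For a row $t$ of a channel, let
\[
e_t=\beta(z_t)+|\wt f(z_t)-f_Y(z_t)|,
\]
using the call made for the episode and step in which that row was observed.

\begin{prop}[Sum of Bonuses and Errors]\label{prop:sum}
Fix a channel and an epoch in which all its calls are accurate. Let $\bar v_t\in[0,1]$ satisfy $\VV Y(z_t)\le\bar v_t+1/T$ for every row $t$ and every target $Y$ given to the channel in this epoch. Then for every set $\cR$ of rows,
\[
\sum_{t\in\cR}e_t\lesssim\sqrt{d\ell\sum_{t\in\cR}\bar v_t}+d\ell+d|I|.
\]
\end{prop}
\begin{proof}
Define comparison weights $\bar w_t=\bar v_t+15\bar\omega_{t-1}(z_t)+2/T\le32$, where $\bar\omega$ is given by~\eqref{eq:norm} with the weights $\bar w$. Increasing the numbers $w_i$ increases $\omega$. By~\eqref{eq:acc} and induction on $t$, every call has $w_t\le\bar w_t$ and $\omega_t\le\bar\omega_t$.

Let $W=\sum_{t\in\cR}\bar w_t$. Lemma~\ref{lem:pot} applies to $\bar x_t=\bar\omega_{t-1}(z_t)^2/(\ell\bar w_t)$, so Cauchy--Schwarz gives
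\[
\sum_{t\in\cR}\bar\omega_{t-1}(z_t)\lesssim\sqrt{d\ell W}.
\]
Substituting this into the definition of $W$ and solving, we get $W\lesssim\sum_{t\in\cR}\bar v_t+d\ell$. It remains to bound the sum of each part of $e_t$ by $\sqrt{d\ell W}+d|I|$.

\emph{The errors.} If $\tau$ rows precede the episode of row $t$, the error at $z_t$ is at most $\sqrt5\,\bar\omega_\tau(z_t)$. For the comparison norms, $1+\|g\|_i^2\le(1+\bar x_i)(1+\|g\|_{i-1}^2)$. In an episode whose $\bar x_i$ sum to at most $1$, this gives $\bar\omega_\tau(z_t)\le2\bar\omega_{t-1}(z_t)$. There are $\lesssim d$ other episodes, and each contributes at most $2|I|$.

\emph{The bonuses.} Let $v(t)\le2\bar w_t$ be the least element of $\mathsf V$ that is at least $\bar w_t$. Let $n_v$ count the rows of $\cR$ with $v(t)=v$. If $\beta(z_t)>\varepsilon$, then the family $(v(t),\varepsilon)$ flags $z_t$, and row $t$ enters one of its bins. It is never deleted, since all later calls have $w_t\le v(t)$. Thus at most $dB_{v,\varepsilon}$ rows have $v(t)=v$ and $\beta(z_t)>\varepsilon$. Each bonus is either at most $1/T$ or equal to $2\varepsilon$ for some $\varepsilon\in\mathsf E$. Hence
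\[
\sum_{t\in\cR}\beta(z_t)\le1+\sum_{v,\varepsilon}2\varepsilon\min\{n_v,dB_{v,\varepsilon}\}
\lesssim\sum_{v,\varepsilon}\big(\sqrt{d\ell vn_v}+d|I|\big)\lesssim\sqrt{d\ell W}+d|I|.\qedhere
\]
\end{proof}

\subsection{Analysis of the Algorithm}

The random bonus may fail at a few states, so we compare the estimates with exact supersolutions. In the first epoch let $\wh U_n=n$. In each episode put $\wh V_0^k=0$ and
\[
\wh V_n^k=\min\big\{\wh U_n,\ \max\{V_n^k,\cT\wh V_{n-1}^k\}\big\}.
\]
Obtain the next $\wh U$ by applying Line~\ref{line:ref} of Algorithm~\ref{alg:main} to the functions $\wh V^k$.

\begin{lem}[Optimism]\label{lem:opt}
Every $\wh V^k$ is a supersolution and every $\wh U$ is a regular supersolution. With probability at least $1-2\delta/3$, all calls are accurate, and there is a set $\bad$ with the following properties:
\begin{enumerate}
\item $\mu(\bad)\le T^{-2}$ and $P(\bad\mid z)\le T^{-2}$ for all $z$;
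\item outside $\bad$, we have $\wh V^k=V^k$ in every episode and $\wh U=U$ in every epoch.
\end{enumerate}
\end{lem}
\begin{proof}
If $\wh U$ is a supersolution, then $\cT\wh V_{n-1}^k\le\cT\wh U_{n-1}\le\wh U_n$, so $\wh V^k$ is one too. Let $U'$ be the next reference built from the $\wh V^k$. Then $U_0'=0$. Also $0\le U_n'-U_{n-1}'\le1$, since each term in the minimum has this property. For $m\ge1$ we have $U_{n-1}'\le\wh V_{m-1}^k+(n-m)_+$, and so $\cT U_{n-1}'\le\wh V_m^k+(n-m)_+$. For $m=0$ the last inequality holds because $\cT U_{n-1}'\le n$. Thus $U'$ is a regular supersolution.

Let $\bad$ consist of the states $s$ for which, for some $k$ and $n$, an accurate call for step $n$ has $|\wt f-f_Y|>\beta$ at $(s,a)$, where $a$ is the first maximizer of $(r+PV_{n-1}^k)(s,\cdot)$. This action is determined before the bins for step $n$ are drawn. By Lemma~\ref{lem:valid},
\[
\EE\,\nu(\bad)\le\nu(\cS)\cdot O(T\kappa^3)\,2^{-J}\le\varepsilon_0\delta/3.
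\]
So $\nu(\bad)\le\varepsilon_0$ with probability at least $1-\delta/3$. Lemma~\ref{lem:dom} then gives the first property.

Assume also the event of Proposition~\ref{prop:acc}. By~\eqref{eq:split}, $\max_aQ_n^k(\cdot,a)\ge\cT V_{n-1}^k+1/T$ outside $\bad$. Suppose inductively that $\wh U=U$ and $\wh V_{n-1}^k=V_{n-1}^k$ outside $\bad$. The first property gives $\cT\wh V_{n-1}^k\le\cT V_{n-1}^k+1/T$. Outside $\bad$, the function $\cT\wh V_{n-1}^k$ is therefore at most both $\max_aQ_n^k(\cdot,a)$ and $U_n$. Hence $\wh V_n^k=V_n^k$ there. Line~\ref{line:ref} acts on each state separately, so the next references also agree there.
\end{proof}

For an epoch, let $\wh D_j=\wh U_j-\wh U_{j-b_j}$ and $G_n=\wh U_n-V_n^*\in[0,H]$. For a trajectory, define
\[
\Psi=\sum_{j=1}^{H-1}\frac1{b_j}\sum_{n\in I_j}\VV\wh D_j(z_n),\qquad
\Xi=\sum_{n=1}^H\big(PG_{n-1}(z_n)+\VV G_{n-1}(z_n)\big).
\]
These satisfy $\Psi\le H^2$ and $\Xi\le2H^3$.

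\begin{lem}[Total Variance]\label{lem:var}
Under any policy $\pi$, we have $\EE\Psi\lesssim H$ and $\EE\,\Xi\le3H\,\EE_\mu[\wh U_H-V_H^\pi]$.
\end{lem}
\begin{proof}
For $i<H$, let $c_i(s,a)=\wh U_i(s)+1-P\wh U_i(s,a)$. It is nonnegative because $\wh U$ is a regular supersolution. Fix $j$, and write $D=\wh D_j$, $b=b_j$ and $m=\max I_j$. Then $D(s)-PD(s,a)=(c_j-c_{j-b})(s,a)\le c_j(s,a)$. With $y_n=\EE\wh U_n(s_n)$, telescoping gives
\begin{align*}
\EE\sum_{n\in I_j}\VV D(z_n)
&\le b^2+\EE\sum_{n\in I_j}\big(D(s_n)^2-(PD(z_n))^2\big)
\le b^2+2b\,\EE\sum_{n\in I_j}c_j(z_n)\\
&\le3b^2+2b\,\EE\big[\wh U_j(s_m)-\wh U_j(s_j)\big]\le3b^2+2b(y_m-y_j).
\end{align*}
The sequence $y_n\in[0,H]$ is nondecreasing in $n$. For each $b$, the intervals $I_j$ with $b_j=b$ are disjoint, and there are at most $H/b$ of them. So each of the $O(\kappa)$ values of $b$ contributes at most $5H$ to $\EE\Psi$.

Next let $\gamma_n=\wh U_n(s_n)-r(z_n)-P\wh U_{n-1}(z_n)\ge0$, and put $\Lambda=\EE\sum_n\gamma_n=\EE_\mu[\wh U_H-V_H^\pi]$. The Bellman equation gives $G_n(s_n)\le PG_{n-1}(z_n)+\gamma_n$. Since $G_0=0$, it follows that $\EE PG_{n-1}(z_n)\le\Lambda$ for every $n$, and that
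\[
\EE\sum_n\VV G_{n-1}(z_n)\le\EE\sum_n\big(G_n(s_n)^2-(PG_{n-1}(z_n))^2\big)\le2H\Lambda.\qedhere
\]
\end{proof}

Let $\Psi_k$ and $\Xi_k$ be these quantities for episode $k$, and let
\[
E_k=\sum_{n=1}^H\big(V_n^k(s_n^k)-r(z_n^k)-PV_{n-1}^k(z_n^k)\big)_+\le H^2.
\]

\begin{lem}\label{lem:err}
On the event of Lemma~\ref{lem:opt}, the sums over any one epoch satisfy
\[
\sum_kE_k\lesssim\sqrt{dLH\sum_k\Psi_k}+\sqrt{d\ell_1H\sum_k\Xi_k}+d\ell_1H^2.
\]
\end{lem}
\begin{proof}
Let $u_n^k$ be the least threshold that is at least $PG_{n-1}(z_n^k)$. Then $u_n^k\le2PG_{n-1}(z_n^k)+H/T$. By~\eqref{eq:split}, the $n$th term of $E_k$ is at most $1/T$ plus the sum of $|\alpha_c|e_t$ over $c\in\cC(n,u_n^k)$, where $t$ is the corresponding row of $c$.

We apply Proposition~\ref{prop:sum} to each channel. Changing a target on $\bad$ changes its variance by at most $3T^{-2}\le1/T$. We may therefore compute $\bar v_t$ with $\wh U$ and $\wh V^k$ in place of $U$ and $V^k$.

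\emph{Reward channel.} Take $\bar v_t=0$. The contribution is $\lesssim H(dL+dH)$.

\emph{Reference channels.} For channel $j$, take $\bar v_t=\VV\wh D_j(z_t)/b_j^2$. We have $\sum_jb_j\lesssim H$ and $\sum_jb_j^2\le2H^2$. By Cauchy--Schwarz, the contribution is
\[
\lesssim\sum_j\Big(\sqrt{dL\sum_t\VV\wh D_j(z_t)}+dLb_j+db_j^2\Big)\lesssim\sqrt{dLH\sum_k\Psi_k}+dLH+dH^2.
\]

\emph{Low channels.} For $(\mathrm{low},u)$, take $\bar v_t=1$ and let $\cR$ be the rows with $u_n^k=u$. Summed over $u$, the contribution is
\[
\lesssim\sqrt{d\ell_1\sum_{k,n}(u_n^k)^2}+d\ell_1H+dH^2,
\qquad\text{where}\quad\sum_{k,n}(u_n^k)^2\le2H\sum_k\Xi_k+H^2.
\]

\emph{High channels.} We have $0\le\wh U_{n-1}-\wh V_{n-1}^k\le G_{n-1}$ for every $k$ in the epoch. For $(\mathrm{high},n,u)$ we can thus take $\bar v_t=P[(G_{n-1}-u)_+^2](z_t)/H^2$. Let $\cR$ be the rows with $u_n^k=u$. On these rows $u\ge PG_{n-1}(z_t)$, so $H^2\bar v_t\le\VV G_{n-1}(z_t)$. There are $\lesssim H$ high channels. By Cauchy--Schwarz, they contribute $\lesssim\sqrt{d\ell_1H\sum_k\Xi_k}+d\ell_1H^2$.

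Add the four contributions and use $L\lesssim\ell_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\EE_k$ condition on everything that precedes the draw of $s_H^k$, including the planning for episode $k$. We use a standard fact. For adapted $\zeta_k\in[0,B]$ and a fixed range of $k$, with probability at least $1-2\delta'$, each of $\sum\zeta_k$ and $\sum\EE_k\zeta_k$ is at most twice the other plus $2B\ln(1/\delta')$. It follows from Markov's inequality and the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Apply this fact to $E_k$, $\Psi_k$, $\Xi_k$ and the per-episode regret in each of the $O(\kappa)$ epochs, with total failure probability $\delta/3$. Assume also the event of Lemma~\ref{lem:opt}.

For epoch $i$, define
\[
R_i=\sum_{k\text{ in epoch }i}\EE_\mu\big[\wh V_H^k-V_H^{\pi^k}\big],
\]
and set $R_{-1}=H$. Telescoping along an episode gives $\EE_\mu[V_H^k-V_H^{\pi^k}]\le\EE_kE_k$. Since $\mu(\bad)\le T^{-2}$, we get $R_i\le1+\sum_k\EE_kE_k$.

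For $i\ge1$, the function $\wh U_H$ of epoch $i$ is at most every $\wh V_H^k$ of epoch $i-1$. Averaging gives $\EE_\mu[\wh U_H-V_H^*]\le R_{i-1}/2^{i-1}$, and this also holds for $i=0$. Since $V_H^*\le\wh V_H^k$,
\[
\sum_{k\text{ in epoch }i}\EE_\mu\big[\wh U_H-V_H^{\pi^k}\big]\le2R_{i-1}+R_i.
\]
By Lemma~\ref{lem:var}, the sums over epoch $i$ satisfy $\sum_k\Psi_k\lesssim T+H^2$ and $\sum_k\Xi_k\lesssim H(R_{i-1}+R_i)+H^3$. Lemma~\ref{lem:err} now yields
\[
R_i\lesssim\sqrt{dLHT}+H\sqrt{d\ell_1(R_{i-1}+R_i)}+d\ell_1H^2.
\]
Taking the maximum over $i$ and solving gives $\max_iR_i\lesssim\sqrt{dLHT}+d\ell_1H^2$. The regret in epoch $i$ is $\lesssim R_i+H$. Summing over epochs and substituting $\ell_1$ proves the first bound.

Lemma~\ref{lem:dom} gives $L\lesssim d$. The last bound follows from $\reg(K)\le T$ and $\min\{T,x\}\le\sqrt{Tx}$.
\end{proof}

\section{A Lower Bound}
The following adaptation of a known bandit construction~\cite[Chapter 24]{ls} shows that the leading term in Theorem~\ref{thm:main} is optimal up to logarithms.

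\begin{thm}\label{thm:lb}
Let $p,K\ge1$ and $m,H\ge2$ be integers. There are a class $\cF$ and a family of MDPs satisfying Assumption~\ref{as} such that, for all $\varepsilon\in(0,1)$,
\[
\dim_E(\cF,\varepsilon)=O\big(pm\ln(pmH/\varepsilon)\big),\qquad \ln\cN(\cF,\varepsilon)\le p\ln m+2\ln(1+H/\varepsilon),
\]
and every algorithm has $\EE\,\reg(K)\ge\frac{H-1}{28}\min\{K,p\sqrt{mK}\}$ on some member of the family.
\end{thm}
Here $d=\wt O(pm)$ and $L=\wt O(p)$, so the lower bound is $\wt\Omega(\min\{T,\sqrt{dLHT}\})$.

\begin{proof}
Take one initial state with reward $0$, and two absorbing states with rewards $1$ and $0$. Let $\cA=[m]^p$ and $\Delta=\frac17\min\{1/p,\sqrt{m/K}\}$. In the MDP indexed by $\theta\in[m]^p$, action $a$ leads from the initial state to the rewarding state with probability $\frac14+\Delta|\{i:a_i=\theta_i\}|$, and otherwise to the other absorbing state.

Let $\cF$ consist of all functions $r+P_\theta V$ with $V:\cS\to[0,H]$. Each is determined by $\theta$ and two values of $V$, which gives the covering bound. The class lies in a linear class of dimension $pm+2$, whose feature and parameter norms are polynomial in $pmH$. A $D$-dimensional linear class with these norms at most $B$ has eluder dimension $O(D\ln(2+B/\varepsilon))$~\cite{rvr}, which gives the other bound.

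Fix a coordinate $i$ and all other coordinates of $\theta$. Let $N_c$ count the episodes whose first action has $a_i=c$. Write $\EE_c$ for expectation when $\theta_i=c$, and $\EE_0$ for expectation when coordinate $i$ contributes nothing. All success probabilities lie in $[\frac14,\frac12]$, so the Kullback--Leibler divergence of the second law from the first is at most $6\Delta^2\EE_0N_c$. By Pinsker's inequality and Cauchy--Schwarz,
\[
\frac1m\sum_c\EE_cN_c\le\frac Km+K\Delta\sqrt{\frac{3K}m}\le\frac{3K}4.
\]
For uniform $\theta$, each coordinate is therefore wrong in at least $K/4$ episodes on average. Each such error costs $(H-1)\Delta$. Summing over the $p$ coordinates completes the proof.
\end{proof}

\section{Conclusion}
When a class contains all Bellman backups, its eluder dimension suffices for oracle-efficient exploration, with regret $\wt O(dH\sqrt{T\log|\cA|})$ at every $T$ and an optimal leading term. We have not shown that the additive term $d^2H^2\log|\cA|$ is necessary. When $L$ is much smaller than $d$, or the action set is exponentially large, the inefficient algorithm of~\cite{golf} can have a better bound for small $T$. Whether an efficient algorithm can attain $\wt O(\sqrt{dLHT})$ for all $T$ is left open.

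\end{document}
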